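# Simultaneous Bounded Relative Error for the Tail Probabilities of Light-Tailed Sums from Linearly Many Draws

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be a sum of $n$ independent, identically distributed (iid) light-tailed random variables. Let $\mathcal A$ be a compact interval lying above the mean and in the interior of the set of means attainable by exponential twisting. Glasserman and Juneja showed that a continuous mixture of twists estimates $P(S_n\ge na)$, for all $a\in\mathcal A$ at once, with relative second moment $O(n)$. We reduce this to $O(1)$, with no further assumption on the distribution. Our estimator is unbiased and uses an expected $O(n)$ draws from twisted distributions, the same order as a single path. It couples the twisted distributions monotonically and integrates out the twisting parameter. We also show that no change of measure improves on order $n$ throughout $\mathcal A$, and that our sample size has optimal order among unbiased estimators formed from nonnegatively weighted sample points. These bounds extend to independent, nonidentical summands under uniform exponential moment and variance conditions. In the iid case we find the limiting relative variance. Under an additional smoothness condition, a second coupling makes the largest relative error over $\mathcal A$ have mean square $O(1/n)$, at the price of one-dimensional integrations.

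*Key words:* rare-event simulation; bounded relative error; conditional Monte Carlo; exponential twisting; monotone coupling

*MSC subject classification:* Primary: 65C05, 60F10, 60G50

## 1. Introduction.

Importance sampling is usually designed for one rare event at a time (see Juneja and Shahabuddin [14] for a survey). In applications such as portfolio credit risk (e.g., Glasserman and Li [13]), the object of interest is a loss distribution over a range of thresholds. It is then natural to ask how much more a range costs than a single point.

The basic instance is the estimation of $p_n(a)=P(S_n\ge na)$ for all $a$ in an interval $\mathcal A$, where $S_n$ is a sum of iid light-tailed variables. Glasserman and Juneja [12] showed that no single exponential twist is asymptotically efficient throughout $\mathcal A$. Their main positive result [12, Theorem 4.1] is that a continuous mixture of twists gives an estimator whose second moment is $O(n)\,p_n(a)^2$ at each $a$. A fixed relative precision is thus obtained from $O(n)$ paths, or $O(n^2)$ random draws.

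We first show that a better change of measure cannot lower this order. Every importance sampling estimator, state-dependent or not, has relative second moment of order at least $n$ somewhere in $\mathcal A$. More generally, an unbiased estimator built from nonnegatively weighted values of the sum needs order $n$ such values to have bounded relative error (Theorem 2.1).

These values need not come from separate paths. We generate one path and let its twisting parameter increase, revising the summands so that the path always has exactly the current twisted distribution. We call this a *sweep*. Each summand is revised a bounded number of times on average, while the sum travels through the whole range of thresholds.

Our main result, Theorem 3.1, states that one sweep gives an unbiased estimator with relative second moment $O(1)$, uniformly over a compact $\mathcal A$, from an expected $O(n)$ draws. It holds under the assumptions of [12], and also for nonidentical summands that satisfy uniform moment and variance bounds. It controls all moments, so $O(\log n)$ sweeps give a fixed relative precision at every threshold simultaneously. In the iid case we compute the limiting relative variance (Theorem 3.2). For iid summands that admit a smooth sweep, the relative variance is $O(1/n)$, even with the supremum over $\mathcal A$ inside the expectation (Theorem 4.1).

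Mixtures of twists have been developed for other problems by Chan and Lai [7], and polynomial efficiency uniformly over a family of Gaussian field problems was obtained by Li and Xu [16]. For a single rare event, Blanchet et al. [6] achieve bounded relative error by state-dependent twisting. Theorem 2.1 shows that no such sampler can do so over an interval. Agarwal et al. [1] achieve vanishing relative error at a given threshold, at a cost independent of $n$, by sampling a Fourier inversion integral. Their method is cheaper where it applies, but it requires nonlattice summands whose characteristic function can be evaluated and satisfies an integrability condition. Theorem 3.1 has no such requirement. Beh and Morio [5] characterize the minimax sampling density for finitely many events by Cauchy–Schwarz duality, and our lower bound is an argument of the same type.

The ingredients of the sweep have precedents:

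- Conditional Monte Carlo along a parametric family goes back to Trotter and Tukey [21]; see also Lindqvist and Taraldsen [17].
- Switching on Bernoulli variables one at a time underlies the reliability method of Elperin et al. [10] and the percolation algorithm of Newman and Ziff [18].
- Rotskoff and Vanden-Eijnden [19] integrate weights along deterministic flows to estimate a density of states.
- Our jump rates are a known representation of Feynman–Kac flows (Rousset [20], Del Moral et al. [8], Angeli et al. [2]), and our weights are multiple importance sampling weights in the sense of Veach and Guibas [22].

Our contribution is to combine these ideas for general light-tailed sums and to prove the error and cost bounds.

In §2 we fix the setting and establish the limits of importance sampling. In §3 we construct the sweep and prove the main result. Smooth sweeps and examples are treated in §4, and §5 concludes.

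## 2. Importance sampling and its limits.

**2.1. Setting.** Let $X_1,\dots,X_n$ be independent, with distributions $F_i$ and log-moment generating functions $\Lambda_i$. Put $S_n=\sum_iX_i$ and $\Lambda=n^{-1}\sum_i\Lambda_i$. The twisted distributions are
$$F_{i,t}(dy)=e^{ty-\Lambda_i(t)}F_i(dy).$$
Their product $P_t$ has density $e^{tS_n-n\Lambda(t)}$ with respect to $P$. The following assumption is in force throughout.

**Assumption A.** There are constants $0<\delta<\theta_1<\theta_2$, $K<\infty$ and $v>0$, independent of $n$, such that, with $\alpha=\theta_1-\delta$, $\beta=\theta_2+\delta$ and $I=[\alpha,\beta]$,
$$|\Lambda_i|\le K\ \text{ on }[\alpha-\delta,\beta+\delta]\text{ for every }i,\qquad \Lambda''\ge v\ \text{ on }I.$$
The range of thresholds is $\mathcal A=[a_1,a_2]=[\Lambda'(\theta_1),\Lambda'(\theta_2)]$.

By the *iid case* we mean that all $F_i$ equal one fixed $F$. In [12], $F$ has mean $\mu$ and $\Lambda$ is finite near zero, and $\mathcal H^o$ denotes the interior of the range of $\Lambda'$. Every interval $[a_1,a_2]\subset\mathcal H^o$ with $\mu<a_1<a_2$ satisfies Assumption A for small $\delta$.

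The letters $c$ and $C$ denote positive constants that depend only on those in Assumption A and may change from line to line. Estimates are asserted for $n\ge n_0$, where $n_0$ has the same dependence. We write $\|\cdot\|_k$ for the $L^k$ norm. The *relative second moment* of an unbiased estimator $Z$ is $EZ^2/(EZ)^2$, which is one plus its relative variance.

Assumption A gives
$$E_te^{\delta|X_i|}\le 2e^{2K},\qquad t\in I.\tag{1}$$
Hence each moment of $F_{i,t}$ is bounded uniformly in $i$ and $t\in I$, and $|\Lambda'|,\Lambda'',|\Lambda'''|\le C$ on $I$. For $a\in\Lambda'(I)$, let $\theta(a)$ solve $\Lambda'(\theta)=a$, and put $\Lambda^*(a)=a\theta(a)-\Lambda(\theta(a))$. The function $\Lambda^*$ is convex with derivative $\theta(a)$.

When a threshold $a\in\mathcal A$ is understood, we write $\theta=\theta(a)$, $\sigma^2=\Lambda''(\theta)$, and
$$f_\gamma(s)=e^{-\gamma(s-na)}\mathbf 1\{s\ge na\},\qquad M(\gamma)=E_\theta f_\gamma(S_n).$$
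Thus $p_n(a)=e^{-n\Lambda^*(a)}M(\theta)$. In the iid case define
$$\psi(\theta)=\begin{cases}\theta/2,&F\text{ nonlattice},\\ d^{-1}\tanh(\theta d/2),&F\text{ lattice with span }d.\end{cases}$$
The next lemma collects standard estimates of the type due to Bahadur and Rao [4].

**Lemma 2.1.** (i) *For all $a\in\mathcal A$,*
$$c\,n^{-1/2}e^{-n\Lambda^*(a)}\le p_n(a)\le C\,n^{-1/2}e^{-n\Lambda^*(a)}.\tag{2}$$

(ii) *In the iid case, for fixed $a\in\mathcal A$,*
$$\frac{M(2\theta)}{M(\theta)^2}\sim\sigma\sqrt{2\pi n}\,\psi(\theta),\qquad \frac{p_n(a+h/n)}{p_n(a)}\to e^{-\theta h}.\tag{3}$$
*Here $h>0$ is arbitrary if $F$ is nonlattice, and $h=d$ otherwise.*

*Proof.* Under $P_\theta$, the variable $S_n-na$ has mean zero and variance in $[vn,Cn]$. By (1) and the Berry–Esseen theorem (Feller [11, §XVI.5]), its probability of lying in any interval is within $Cn^{-1/2}$ of the normal value. Every unit interval therefore has probability at most $Cn^{-1/2}$. For a large enough constant $h_0$, the interval $[0,h_0]$ has probability at least $n^{-1/2}$. These bounds give (2).

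For (ii) we use the local limit theorems (Durrett [9, §3.5]). In the nonlattice case, $\sigma\sqrt{2\pi n}\,P_\theta(S_n-na\in J)\to|J|$ for each bounded interval $J$. In the lattice case, $\sigma\sqrt{2\pi n}\,P_\theta(S_n=s)\to d$, uniformly over lattice points $s$ within a bounded distance of $na$. The bound for unit intervals controls the contribution of large $S_n-na$. Hence
$$\sigma\sqrt{2\pi n}\,M(\gamma)\sim\frac1\gamma\qquad\text{or}\qquad \sigma\sqrt{2\pi n}\,M(\gamma)\sim\frac{d\,e^{-\gamma\xi_n}}{1-e^{-\gamma d}},$$
respectively, where $\xi_n\in[0,d)$ is the distance from $na$ up to the lattice of $S_n$. This proves the first relation in (3). The second follows from the same calculation restricted to $\{S_n\ge na+h\}$. □

**2.2. Continuous mixtures.** For a positive continuous function $q$ on $I$, let
$$L_q(s)=\Big(\int_Ie^{ts-n\Lambda(t)}q(t)\,dt\Big)^{-1},\qquad w(s)=\Big(\int_Ie^{ts-n\Lambda(t)}\,dt\Big)^{-1}.$$
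When $q$ is a probability density, the estimator of [12] draws $t$ from $q$, draws a path from $P_t$, and returns $L_q(S_n)\mathbf 1\{S_n\ge na\}$. Its second moment is $E[L_q(S_n);S_n\ge na]$.

**Lemma 2.2.** (i) *For all $a\in\mathcal A$ and all $s$,*
$$w(s)\mathbf 1\{s\ge na\}\le Cn\,p_n(a)f_\alpha(s).\tag{4}$$

(ii) *In the iid case, for fixed $a\in\mathcal A$ and $q$, there are $\epsilon_n\to0$ such that, for all $s$,*
$$\Big|\frac{L_q(s)}{L_q(na)}\mathbf 1\{s\ge na\}-f_\theta(s)\Big|\le\epsilon_nf_{\alpha/2}(s).\tag{5}$$
*Moreover,*
$$\frac{E[L_q(S_n);S_n\ge na]}{n\,p_n(a)^2}\to\frac{\sigma^2\psi(\theta)}{q(\theta)}.\tag{6}$$

*Proof.* On $I$ we have $ta-\Lambda(t)\ge\Lambda^*(a)-C(t-\theta)^2$. Integrating over $|t-\theta|\le\delta$ and using (2) gives
$$w(na)\le C\sqrt n\,e^{-n\Lambda^*(a)}\le Cn\,p_n(a).$$
Since $w(na+u)\le e^{-\alpha u}w(na)$ for $u\ge0$, (4) follows.

In the iid case, Laplace's method gives
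$$L_q(na)\sim e^{-n\Lambda^*(a)}\,\frac{\sigma\sqrt{n/2\pi}}{q(\theta)}.$$
It also shows that the probability measure $\nu_n(dt)\propto e^{n(ta-\Lambda(t))}q(t)\,dt$ on $I$ concentrates at $\theta$. Therefore
$$\frac{L_q(na+u)}{L_q(na)}=\Big(\int e^{tu}\nu_n(dt)\Big)^{-1}\to e^{-\theta u},$$
uniformly for bounded $u\ge0$. Both the ratio and its limit are at most $e^{-\alpha u}$, which proves (5). By (5) and (2),
$$E[L_q(S_n);S_n\ge na]=e^{-n\Lambda^*(a)}E_\theta[L_q(S_n)f_\theta(S_n)]=e^{-n\Lambda^*(a)}L_q(na)\big(M(2\theta)+o(n^{-1/2})\big).$$
Dividing by $np_n(a)^2$ and using (3) yields (6). □

**Remark 2.1.** The mixture in [12] is described by the density $g(a)=q(\theta(a))/\Lambda''(\theta(a))$ of the twisted mean. In that notation the limit in (6) is $\psi(\theta(a))/g(a)$. The constant printed in [12, Theorem 4.1] contains a spurious factor $\Lambda''(\theta(a))$, because equation (34) there has $\Lambda''$ in place of $\Lambda^{*\prime\prime}$. This does not affect the order $n$.

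**2.3. A lower bound.** A *weighted-sample estimator* has the form
$$\hat Z(a)=\sum_{l=1}^NW_l\mathbf 1\{Y_l\ge na\},\qquad W_l\ge0,$$
and satisfies $E\hat Z(a)=p_n(a)$ for all $a\in\mathcal A$. The joint law of $N$, the weights $W_l$ and the points $Y_l$ is arbitrary. One replication under any change of measure has $N=1$. Unbiased stratified, adaptive and splitting schemes with nonnegative weights are also included.

**Theorem 2.1.** *For any weighted-sample estimator, $r_n=\sup_{a\in\mathcal A}E\hat Z(a)^2/p_n(a)^2$ satisfies*
$$r_n\,EN\ge cn.$$
*In the iid case, every sequence of such estimators satisfies*
$$\liminf_{n\to\infty}\frac{r_n\,EN}{n}\ge\int_{\mathcal A}\psi(\theta(a))\,da.$$
*For nonlattice $F$ the integral equals $\frac12[\Lambda^*(a_2)-\Lambda^*(a_1)]$.*

*Proof.* Take $b_0<\dots<b_k$ in $\mathcal A$. Put $u_j=p_n(b_j)$, $u_{k+1}=0$, $y_j=1/(u_j+u_{j+1})$ and $y_{-1}=0$. The $y_j$ are nondecreasing. Define
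$$H(s)=\sum_{j=0}^k(y_j-y_{j-1})\mathbf 1\{s\ge nb_j\},\qquad \kappa=\sum_{j=0}^k\frac{u_j-u_{j+1}}{u_j+u_{j+1}}.$$
Unbiasedness and summation by parts give $E\sum_lW_lH(Y_l)=\kappa$. Because the weights are nonnegative,
$$E\sum_lW_l^2H(Y_l)^2\le\sum_j(y_j^2-y_{j-1}^2)E\hat Z(b_j)^2\le r_n\sum_jy_j^2(u_j^2-u_{j+1}^2)=r_n\kappa.$$
By the Cauchy–Schwarz inequality, $\kappa^2\le EN\cdot r_n\kappa$. Thus $r_nEN\ge\kappa$.

Apply this to the points $b_j=a_1+x+jh/n$ that lie in $\mathcal A$, and average over $x\in[0,h/n)$:
$$r_nEN\ge\frac nh\int_{a_1}^{a_2-h/n}\frac{p_n(a)-p_n(a+h/n)}{p_n(a)+p_n(a+h/n)}\,da.$$
By (2), $p_n(a+h/n)/p_n(a)\le Ce^{-\theta_1h}$. For a large constant $h$ the integrand is therefore at least $1/3$. Since $a_2-a_1\ge v(\theta_2-\theta_1)$, the first claim follows.

In the iid case, (3) and Fatou's lemma give
$$\liminf_{n\to\infty}\frac{r_nEN}{n}\ge\frac1h\int_{\mathcal A}\tanh(\theta(a)h/2)\,da.$$
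Take $h=d$ in the lattice case, and let $h\downarrow0$ otherwise. □

Thus a weighted-sample method that generates a new path for each point needs order $n^2$ draws to achieve bounded relative error on $\mathcal A$.

## 3. Sweeping the twisting parameter.

**3.1. The estimators.** A *sweep* is a family of independent, nondecreasing, right-continuous processes $(X_i(t):t\in I)$, $i\le n$, such that $X_i(t)$ has law $F_{i,t}$ for every $t$. Put $S(t)=\sum_iX_i(t)$ and
$$Z_n(a)=\int_Iw(S(t))\,\mathbf 1\{S(t)\ge na\}\,dt.\tag{7}$$
By Fubini's theorem,
$$EZ_n(a)=E\Big[w(S_n)\int_Ie^{tS_n-n\Lambda(t)}dt;\ S_n\ge na\Big]=p_n(a).\tag{8}$$
A sweep observed at an independent uniform time is a path from the uniform mixture of §2.2. Hence $Z_n(a)$ is the conditional expectation of the estimator of [12], given the sweep.

Evaluating $w$ may require numerical integration, a difficulty noted in [12, Remark 4.2]. The following variant avoids it. Let $\ell=\lceil\sqrt n\rceil$ and $t_j=\alpha+j|I|/\ell^2$. For $0\le j<\ell^2$, put $j^-=\ell\lfloor j/\ell\rfloor$ and
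$$J_j=\big[n\Lambda'(t_{j^-}),\ n\Lambda'(t_{j^-+\ell})\big),$$
with the right endpoint replaced by $\infty$ when $j^-+\ell=\ell^2$. Define
$$\tilde Z_n(a)=\frac1\ell\sum_{j=0}^{\ell^2-1}e^{-t_jS(t_j)+n\Lambda(t_j)}\,\mathbf 1\{S(t_j)\in J_j,\ S(t_j)\ge na\}.\tag{9}$$
The $j$th summand has mean $P(S_n\in J_j,\,S_n\ge na)$. Every $s\ge na_1$ lies in $J_j$ for exactly $\ell$ values of $j$. So $\tilde Z_n(a)$ is also unbiased.

**3.2. The jump sweep.** We now construct a sweep that needs only draws from twisted distributions. Independently for each $i$, proceed as follows.

1. Start at time $\alpha$ with a draw from $F_{i,\alpha}$.
2. In state $y$, wait an exponential time with rate $\delta^{-1}e^{2K-\delta y}$. Stop if the resulting time $t$ exceeds $\beta$.
3. Draw $z$ from $F_{i,t+\delta}$, and move to $z$ with probability
$$\delta(z-y)^+e^{-\delta(z-y)}\,e^{\Lambda_i(t+\delta)-\Lambda_i(t)-2K}.$$
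Whether or not the move is made, return to Step 2.

The probability in Step 3 is at most one by Assumption A. Multiplying the rate, the proposal law and the acceptance probability shows that, at time $t$, the process jumps from $y$ into $dz$ at rate
$$(z-y)^+F_{i,t}(dz).\tag{10}$$

**Lemma 3.1.** *These processes form a sweep. For each $i$, the expected number of draws in Step 3 is at most $|I|e^{4K}/\delta$.*

*Proof.* The process only moves upward, so the rate in Step 2 never exceeds its initial value. That value has mean at most $e^{4K}/\delta$, since
$$Ee^{-\delta X_i(\alpha)}=e^{\Lambda_i(\alpha-\delta)-\Lambda_i(\alpha)}\le e^{2K}.$$
This proves the bound on the number of draws and rules out explosion.

To identify the marginals, write $F_t=F_{i,t}$ and put
$$\lambda(t,y)=\int(z-y)^+F_t(dz),\qquad e(s,t,z)=\exp\Big(-\int_s^t\lambda(u,z)\,du\Big).$$
For a family of measures $\nu=(\nu_t)_{t\in I}$, define
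$$\Gamma[\nu]_t(dz)=e(\alpha,t,z)F_\alpha(dz)+\int_\alpha^te(s,t,z)\Big(\int(z-y)^+\nu_s(dy)\Big)F_s(dz)\,ds.$$
The density $\rho_t(z)=e^{tz-\Lambda_i(t)}$ satisfies
$$\partial_t\rho_t(z)=(z-\Lambda_i'(t))\rho_t(z)=-\lambda(t,z)\rho_t(z)+\rho_t(z)\int(z-y)^+F_t(dy).$$
By variation of constants, $(F_t)$ is a fixed point of $\Gamma$.

Let $\nu^{(k)}_t$ be the law of $X_i(t)$ restricted to the event of at most $k$ jumps by time $t$, and let $\nu^{(-1)}=0$. Decomposing at the last jump and using (10) gives $\nu^{(k)}=\Gamma[\nu^{(k-1)}]$. Since $\Gamma$ preserves order, induction gives $\nu_t^{(k)}\le F_t$. Letting $k\to\infty$, we see that the law of $X_i(t)$ is at most $F_t$. Both are probability measures, so they are equal. □

We call this the *jump sweep*.

**3.3. Bounded relative error.** In measuring work, we count as one operation each draw from a twisted or uniform distribution, each evaluation of a $\Lambda_i$ or $\Lambda_i'$, and each arithmetic operation (including exponentials, logarithms and integer parts). Formula (9) also uses a deterministic table of the values $\Lambda(t_j)$ and $\Lambda'(t_j)$. In the iid case this table takes $O(n)$ operations. For nonidentical summands it can take $O(n^2)$, and it is shared by all replications.

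**Theorem 3.1.** *Under Assumption A, the estimators (7) and (9) computed from the jump sweep have the following properties.*

(i) *They are unbiased for $p_n(a)$ at every $a\in\mathcal A$.*

(ii) *For all $n\ge n_0$ and all integers $k\ge1$,*
$$\sup_{a\in\mathcal A}\frac{\|Z_n(a)\|_k+\|\tilde Z_n(a)\|_k}{p_n(a)}\le Ck.$$
*In particular, their relative second moments are bounded uniformly in $n\ge n_0$ and $a\in\mathcal A$.*

(iii) *For every $n$, the sweep uses at most $Cn$ draws in expectation. Given the table, the entire step function $\tilde Z_n(\cdot)$ is computed in at most $Cn$ operations in expectation.*

Both estimators are weighted-sample estimators with $EN=O(n)$. They therefore attain the order of the lower bound in Theorem 2.1.

The proof rests on a bound for the time spent just above a threshold. By (4), the weight there can be of order $n$ times $p_n(a)$. The next lemma shows that the sweep stays there only for a time of order $1/n$.

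**Lemma 3.2.** *For the jump sweep, let $V_\gamma=n\int_If_\gamma(S(t))\,dt$. Then $\|V_\gamma\|_k\le Ck$ for all $a\in\mathcal A$, $\gamma\in[\alpha/2,\beta]$ and integers $k\ge1$.*

*Proof of Lemma 3.2.* Define
$$R_i(t)=\int(z-X_i(t))^+\big(1-e^{-\gamma(z-X_i(t))^+}\big)F_{i,t}(dz),\qquad R(t)=\sum_iR_i(t),$$
and
$$B_s=\int_s^\beta f_\gamma(S(t))R(t)\,dt.$$
Let $(\mathcal F_t)$ be the filtration of the sweep, and let $G(x)=\min\{1,e^{-\gamma(x-na)}\}$.

The function $G$ is bounded and the expected number of jumps is finite. Hence $G(S(t))$ minus the integral of its drift is a martingale. By (10), the drift equals $-f_\gamma(S(t))R(t)$ when $S(t)\ge na$, and it is nonpositive otherwise. Therefore
$$E[B_s\mid\mathcal F_s]\le G(S(s))-E[G(S(\beta))\mid\mathcal F_s]\le1.\tag{11}$$
Since $S$ is nondecreasing, the first inequality is an equality on $\{S(s)\ge na\}$.

We now use the moment argument of Khas'minskii [15]. We have
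$$B_s^k=k\int_s^\beta f_\gamma(S(t))R(t)B_t^{k-1}\,dt.\tag{12}$$
Conditioning the integrand on $\mathcal F_t$ and using (11), we obtain $E[B_s^k\mid\mathcal F_s]\le k!$ by induction. Thus $\|B_\alpha\|_k\le k$.

Next we show that $R(t)$ is rarely small. Let $D_i$ be the difference of two independent draws from $F_{i,t}$. Let $D$ equal $D_i$ for an independent, uniformly chosen index $i$. Then $ED^2=2\Lambda''(t)\ge2v$ and $E|D|^3\le C$. Using $1-e^{-u}\ge u/(1+u)$ and then the Cauchy–Schwarz inequality,
$$\frac{ER(t)}n=\frac12E\big[|D|(1-e^{-\gamma|D|})\big]\ge\frac\gamma2E\frac{D^2}{1+\gamma|D|}\ge\frac{\gamma\,(ED^2)^2}{2E[D^2(1+\gamma|D|)]}\ge2c_0,$$
where $c_0>0$ depends only on the constants in Assumption A.

The $R_i(t)$ are independent and nonnegative, and $ER_i(t)^2\le ED_i^2\le C$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$Ee^{-uR(t)}\le\exp(-2c_0un+Cu^2n),\qquad u\ge0.$$
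Markov's inequality with a small constant $u$ yields $P(R(t)<c_0n)\le e^{-cn}$ for every $t\in I$.

Finally, since $f_\gamma\le1$,
$$V_\gamma\le\frac{B_\alpha}{c_0}+n\int_I\mathbf 1\{R(t)<c_0n\}\,dt.$$
By Minkowski's inequality, $\|V_\gamma\|_k\le k/c_0+|I|\,ne^{-cn/k}\le Ck$. □

*Proof of Theorem 3.1.* Part (i) follows from §3.1 and Lemma 3.1. By (4), $Z_n(a)\le Cp_n(a)V_\alpha$, so Lemma 3.2 proves (ii) for $Z_n$.

For $\tilde Z_n$, consider $s\in J_j$ with $s\ge na$. Put $s'=\min\{s,n\Lambda'(\beta)\}$ and $u=\theta(s'/n)$. Then $s'\ge na$ and $|u-t_j|\le|I|/\ell$. Taylor's theorem and the convexity of $\Lambda^*$ give
$$\begin{aligned}
-t_js+n\Lambda(t_j)&\le-t_j(s-s')-n\Lambda^*(s'/n)+Cn(t_j-u)^2\\
&\le-\alpha(s-na)-n\Lambda^*(a)+C.
\end{aligned}$$
By (2), $e^{-n\Lambda^*(a)}/\ell\le Cp_n(a)$. Hence
$$\tilde Z_n(a)\le Cp_n(a)\sum_jf_\alpha(S(t_j)).$$
The first nonzero term of this sum is at most one. For each later term, monotonicity gives $f_\alpha(S(t_j))\le f_\alpha(S(t))$ for all $t\in[t_{j-1},t_j]$. Since $\ell^2\le4n$, the sum is at most $1+4V_\alpha/|I|$. Lemma 3.2 now completes (ii).

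The bound on draws in (iii) follows from Lemma 3.1. To compute (9), add the size of each jump to a counter at the first grid point at or after its time. Cumulative sums then give all the $S(t_j)$, already in nondecreasing order. One backward pass accumulates their weights. The work is proportional to $n+\ell^2$ plus the number of draws. □

After this computation, any value $\tilde Z_n(a)$ can be read off by binary search. The moment bounds also control all thresholds together.

**Corollary 3.1.** *Let $\bar Z$ be the average of $m$ independent copies of either estimator in Theorem 3.1. For $n\ge n_0$ and $0<\epsilon\le1$,*
$$P\Big(\sup_{a\in\mathcal A}\Big|\frac{\bar Z(a)}{p_n(a)}-1\Big|>\epsilon\Big)\le\frac{Cn}{\epsilon}\,e^{-cm\epsilon^2}.$$

*Proof.* By Theorem 3.1(ii), the centered variable $Z_n(a)/p_n(a)-1$ has $k$th absolute moment at most $C^kk!$, and the same holds for $\tilde Z_n$. Bernstein's inequality gives
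$$P\big(|\bar Z(a)/p_n(a)-1|>\epsilon/4\big)\le2e^{-cm\epsilon^2}.$$
By Fatou's lemma, this bound also holds for the right limits $\bar Z(a+)/p_n(a+)$ when $a<a_2$.

Put $b_0=a_1$. While $b_j<a_2$, put
$$b_{j+1}=\sup\{a\le a_2:\ p_n(a)\ge e^{-\epsilon/4}p_n(b_j+)\}.$$
Then $b_{j+1}>b_j$, and left-continuity gives $p_n(b_{j+1})\ge e^{-\epsilon/4}p_n(b_j+)$. If $b_{j+1}<a_2$, then $p_n(b_{j+1}+)\le e^{-\epsilon/4}p_n(b_j+)$. By (2), $\log(p_n(a_1)/p_n(a_2))\le Cn$, so the sequence reaches $a_2$ within $Cn/\epsilon$ steps.

Suppose that the relative error is at most $\epsilon/4$ at every $b_j$, and at every $b_j+$ with $b_j<a_2$. Since $\bar Z$ and $p_n$ are monotone, their ratio then lies throughout $\mathcal A$ in
$$\big[e^{-\epsilon/4}(1-\epsilon/4),\ e^{\epsilon/4}(1+\epsilon/4)\big]\subset[1-\epsilon,1+\epsilon].$$
A union bound finishes the proof. □

**Remark 3.1 (Noncompact intervals).** Theorem 4.1 of [12] is a pointwise statement that allows any interval in $\mathcal H^o\cap(\mu,\infty)$. Our improvement extends to that setting. Exhaust this set by increasing compact intervals $\mathcal A_l$, and let $\tilde Z_n^{(l)}$ be the corresponding estimators, with expected costs at most $C_ln$. Choose probabilities $\pi_l>0$ with $\sum_l\pi_lC_l<\infty$. Draw an index $J$ with this law, run only the $J$th sweep, and report
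$$\pi_{l(a)}^{-1}\mathbf 1\{J=l(a)\}\,\tilde Z_n^{(l(a))}(a),\qquad l(a)=\min\{l:a\in\mathcal A_l\}.$$
This estimator is unbiased at every $a$ and has expected cost $O(n)$. Its relative second moment is $O(1)$ as $n\to\infty$, uniformly on each compact set.

**Remark 3.2 (Functions of the path).** Insert a bounded factor $h(X_1(t),\dots,X_n(t))$ into (7). The calculation (8) shows that the result is unbiased for $E[h(X_1,\dots,X_n);S_n\ge na]$. Its absolute value is at most $\|h\|_\infty Z_n(a)$, so its standard deviation is at most $C\|h\|_\infty p_n(a)$. The same sweep therefore carries information on how each threshold is exceeded.

**3.4. The limiting constant.** In the iid case the relative second moment of $Z_n$ converges to an explicit limit.

**Theorem 3.2.** *In the iid case, fix $a\in\mathcal A$. Let $D$ be the difference of two independent draws from the twist of $F$ by $\theta=\theta(a)$, and put $\Phi=\frac12E[|D|(1-e^{-\theta|D|})]$. For the jump sweep,*
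$$\lim_{n\to\infty}\frac{EZ_n(a)^2}{p_n(a)^2}=\frac{2\sigma^2\psi(\theta)}{\Phi}.$$

*Proof.* Use the notation of the proof of Lemma 3.2 with $\gamma=\theta$, and write $f=f_\theta$. For any $u\ge-\theta$ we have $f(s)\le e^{u(s-na)}$, so
$$Ef(S(t))\le\exp\big(n[\Lambda(t+u)-\Lambda(t)-ua]\big).$$
Let $0<\eta\le\delta$. Taking $u=\eta$ when $t\le\theta-\eta$, and $u=-\eta$ when $t\ge\theta+\eta$, gives
$$Ef(S(t))\le e^{-nv\eta^2/2}\qquad\text{for }t\in I,\ |t-\theta|\ge\eta.\tag{13}$$

We first show that
$$\Delta:=\int_If(S(t))\,|R(t)-n\Phi|\,dt\to0\quad\text{in }L^2.\tag{14}$$
The function $ER(t)/n$ does not depend on $n$, is continuous in $t$, and equals $\Phi$ at $t=\theta$. Given $\epsilon>0$, choose $\eta$ so that it is within $\epsilon/2$ of $\Phi$ for $|t-\theta|\le\eta$. Let $A_t=\{|R(t)-n\Phi|>\epsilon n\}$.

By (1), the $R_i(t)$ have bounded moments of every order. The sixteenth central moment of $R(t)$ is therefore $O(n^8)$, and $P(A_t)=O(n^{-8})$ uniformly for $|t-\theta|\le\eta$. Together with (13), this gives
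$$\sup_{t\in I}\|f(S(t))\mathbf 1_{A_t}\|_4=O(n^{-2}).$$
Also $\|R(t)-n\Phi\|_4\le Cn$. The Hölder and Minkowski inequalities yield $\|\Delta\|_2\le\epsilon\|V_\theta\|_2+O(n^{-1})$. With Lemma 3.2, this proves (14).

By (12) with $k=2$ and the equality case of (11),
$$EB_\alpha^2=2E\int_If(S(t))^2R(t)\,dt-2E[B_\alpha f(S(\beta))].$$
The last term tends to zero by (13) and the Cauchy–Schwarz inequality. By (14), replacing $R(t)$ with $n\Phi$ in the first term changes it by $o(1)$. Since also $|B_\alpha-\Phi V_\theta|\le\Delta$, we obtain
$$E\Big(n\int_If(S(t))\,dt\Big)^2=\frac{2n}{\Phi}\int_IEf(S(t))^2\,dt+o(1).\tag{15}$$

Let $\omega(s)=w(s)\mathbf 1\{s\ge na\}/w(na)$, so that $0\le\omega\le1$. By (5) with $q\equiv1$,
$$|\omega-f|\le\epsilon_nf_{\alpha/2},\qquad|\omega^2-f^2|\le2\epsilon_nf_{\alpha/2}.$$
Lemma 3.2 therefore allows us to replace $f$ by $\omega$ on both sides of (15). As in (8),
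$$\int_IE\,\omega(S(t))^2\,dt=\frac{E[w(S_n);S_n\ge na]}{w(na)^2}.$$
Multiply the resulting identity by $w(na)^2/(np_n(a))^2$, which is bounded by (4). This gives
$$\frac{EZ_n(a)^2}{p_n(a)^2}=\frac2\Phi\cdot\frac{E[w(S_n);S_n\ge na]}{n\,p_n(a)^2}+o(1).$$
The theorem follows from (6) with $q\equiv1$. □

## 4. Smooth sweeps.

**4.1. Uniformly vanishing relative error.** If the summands move smoothly in $t$, their sum crosses each threshold at an almost deterministic speed. The estimator (7) is then almost deterministic as well. It is no longer a finite weighted sample, so Theorem 2.1 does not restrict it. In this section we consider the iid case, write $F_t$ for the twist of $F$ by $t$, and allow constants to depend also on $F$ and on the sweep.

**Theorem 4.1.** *Suppose that the coordinates of the sweep are iid copies of a process $X(\cdot)$ with twice continuously differentiable paths, and that*
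$$E\int_I|X''(t)|^6\,dt<\infty.\tag{16}$$
*Then the unbiased estimator (7) satisfies, for all large $n$,*
$$E\sup_{a\in\mathcal A}\Big|\frac{Z_n(a)}{p_n(a)}-1\Big|^2\le\frac Cn.$$

*Proof.* Put $Y(t)=S(t)/n-\Lambda'(t)$ and $\eta=\sup_I|Y|+\sup_I|Y'|$. We have $EX(t)=\Lambda'(t)$. Integrating by parts against smooth test functions shows that $EX''(t)=\Lambda'''(t)$ for almost every $t$.

At such $t$, both $Y(t)$ and $Y''(t)$ are averages of $n$ centered iid variables. The sixth moment of such an average is at most $Cn^{-3}$ times that of one term. The Sobolev inequality $\eta\le C\int_I(|Y|+|Y''|)\,dt$, together with (1) and (16), now gives
$$E\eta^6\le Cn^{-3}.\tag{17}$$

Let $a_3=a_2+v\delta/2$, and define the deterministic function
$$Q(a)=\int_{na}^{na_3}\frac{w(s)}{n\Lambda''(\theta(s/n))}\,ds.$$
By (4), $\int_{na}^\infty w(s)\,ds\le Cnp_n(a)$. In particular $Q(a)\le Cp_n(a)$.

Consider the event $\Omega_0=\{\eta\le\frac v2\min(1,\delta)\}$. On this event $S'\ge nv/2$, $S(\alpha)\le na_1$ and $S(\beta)\ge na_3$. For $s\in[na_1,na_3]$, let $T_s$ solve $S(T_s)=s$. Then $|\Lambda'(T_s)-s/n|\le\eta$, so $|T_s-\theta(s/n)|\le\eta/v$. Since $\Lambda'''$ is bounded,
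$$\Big|\frac1{S'(T_s)}-\frac1{n\Lambda''(\theta(s/n))}\Big|\le\frac{C\eta}n.$$
A change of variables in (7) gives
$$Z_n(a)=\int_{na}^{na_3}\frac{w(s)}{S'(T_s)}\,ds+\int_Iw(S(t))\mathbf 1\{S(t)>na_3\}\,dt.$$
By (4), the last term is at most $Cne^{-cn}p_n(a)$. Therefore, on $\Omega_0$,
$$\xi:=\sup_{a\in\mathcal A}\frac{|Z_n(a)-Q(a)|}{p_n(a)}\le C(\eta+n^{-1}).$$

Off $\Omega_0$ we still have $\xi\le Cn$ by (4), and $P(\Omega_0^c)\le Cn^{-3}$ by (17). Hence $E\xi^2\le C/n$. Finally, unbiasedness implies $|p_n(a)-Q(a)|\le p_n(a)E\xi$ for every $a$. The supremum in the theorem is thus at most $\xi+E\xi$. □

**4.2. The quantile sweep.** The *quantile sweep* is $X_i(t)=F_t^{-1}(U_i)$, where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$. It uses exactly $n$ random numbers.

**Proposition 4.1.** *Let $F$ have a density $\varphi$ that is positive and continuously differentiable on an open interval $J$ and vanishes elsewhere. Suppose that $|\varphi'/\varphi|$ is bounded on $J$ by a polynomial. If $J$ is bounded or $\varphi$ is log-concave, then the quantile sweep satisfies the hypotheses of Theorem 4.1.*

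*Proof.* Let $\varphi_t$ be the density of $F_t$. The distribution function $F_t(x)$ is twice continuously differentiable in $(t,x)$ for $x\in J$, and its $x$-derivative is positive. By the implicit function theorem, every quantile is twice continuously differentiable in $t$.

We claim that
$$\min\{F_t(x),1-F_t(x)\}\le C\varphi_t(x),\qquad x\in J,\ t\in I.\tag{18}$$
If $J$ is bounded, then $\log\varphi$ is bounded on $J$, so $\varphi_t\ge c$. If $\varphi$ is log-concave, so is $\varphi_t$. Then $\varphi_t/(1-F_t)$ is nondecreasing and $\varphi_t/F_t$ is nonincreasing (Bagnoli and Bergstrom [3]). At the median, both equal twice the density, which is positive and continuous in $t$. This proves (18).

For $x$ above the median, (18) gives $1-F_t(x+u)\le e^{-cu}(1-F_t(x))$ for all $u\ge0$. Consequently
$$\int_x^\infty(1+y^2)\varphi_t(y)\,dy\le C(1+x^2)\varphi_t(x).$$
The corresponding bound for the lower tail holds below the median. Now
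$$\partial_tF_t(x)=\int_{-\infty}^x(y-\Lambda'(t))\varphi_t(y)\,dy,$$
$$\partial_t^2F_t(x)=\int_{-\infty}^x\big[(y-\Lambda'(t))^2-\Lambda''(t)\big]\varphi_t(y)\,dy.$$
Both integrands have total integral zero, so either tail can be used to bound these expressions. It follows that
$$|\partial_tF_t(x)|+|\partial_t^2F_t(x)|\le C(1+x^2)\varphi_t(x).$$
Differentiating $F_t(X(t))=U$ twice gives, with all functions evaluated at $X=X(t)$,
$$X'=-\frac{\partial_tF_t}{\varphi_t}\ge0,\qquad X''=-\frac{\partial_t^2F_t}{\varphi_t}-2(X-\Lambda'(t))X'-\Big(t+\frac{\varphi'}{\varphi}\Big)(X')^2.$$
Thus $|X''(t)|$ is bounded by a fixed polynomial in $|X(t)|$, and (1) gives (16). □

We close with the three families considered in [12].

**Example 4.1.** For Bernoulli summands, each coordinate of the jump sweep switches from 0 to 1 at most once. Here $\Phi=\sigma^2(1-e^{-\theta})$ and $\psi(\theta)=\tanh(\theta/2)$. By Theorem 3.2,
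$$\frac{\operatorname{Var}Z_n(a)}{p_n(a)^2}\to\frac2{1+e^{-\theta}}-1=\tanh(\theta/2)<1.$$
By (6), the relative variance of the uniform mixture is asymptotic to $n|I|\sigma^2\tanh(\theta/2)$.

**Example 4.2.** For standard normal summands, $\theta=a$, and direct integration gives $\Phi=ae^{a^2}\operatorname{erfc}(a)$. With the jump sweep, the relative second moment of $Z_n(a)$ tends to $e^{-a^2}/\operatorname{erfc}(a)$, which is about $2.34$ at $a=1$. The quantile sweep is $S(t)=S_n+nt$, with $S_n$ drawn under $P$, and Theorem 4.1 applies to it.

**Example 4.3.** For gamma summands with scale $b$ and any shape parameter, the quantile sweep is $X_i(t)=X_i/(1-bt)$, with $X_i$ drawn under $P$. Since $X_i''(t)=2b^2X_i/(1-bt)^3$, condition (16) holds directly, and Theorem 4.1 applies.

## 5. Concluding remarks.

Over an interval of thresholds, a relative second moment of order $n$ is the best that a change of measure can achieve. Coupling the twisted distributions removes this obstruction. For light-tailed sums satisfying Assumption A, an expected $O(n)$ draws give bounded relative error at all thresholds in $\mathcal A$.

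The results have some limits. The constants depend on $\mathcal A$, and we have not tuned the proposal rate in §3.2. For smooth sweeps we have bounded the error, but not the arithmetic needed to evaluate (7). Our construction also relies on independence. The identity (8) needs only a coupling of the twisted laws, so it would be of interest to find inexpensive sweeps for Markov random walks and for factor models of credit risk.
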